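\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bG}{\mathbf G}
\newcommand{\be}{\mathbf e}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quadratic Subspace Pursuit: Optimal Recovery Conditions and Convergence Analysis}
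\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the support of a $j$-sparse vector $x$ can be recovered from positive semidefinite quadratic measurements. Cui and He introduced Quadratic Subspace Pursuit (QSP) for this problem, in order to identify the diffusion term of a stochastic PDE. We show that their recovery theorem fails as stated, because it omits the coherence $\nu$ of the diagonals of the measurement matrices, and we replace it by an optimal one. With a new initialization, QSP finds and keeps the true support whenever $\nu<1/j$ and the smallest nonzero coefficient $a$ satisfies $a^2\geq C(\nu\rho\|x\|_1^2+\epsilon)$. Here $\rho\leq1$ measures the cross terms, $\epsilon$ is the noise level, and $C$ depends only on $1-j\nu$. This lowers the order of the earlier signal requirement by a factor of at least $j$ and removes its condition on the iterates. No algorithm can improve the threshold $1/j$ or the order of the signal requirement. We also give conditions under which the unmodified iteration reaches the true support from any initial set in at most $j$ steps, which answers the convergence question of Cui and He.
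\end{abstract}

\section{Introduction}

Sparse regression has become a standard way to learn differential equations from data, through methods such as SINDy~\cite{BPK} and IDENT~\cite{KLL}. Cui and He~\cite{CH} extended this approach to stochastic partial differential equations (SPDEs) with multiplicative noise. In their method, Stoch-IDENT, the sparse vector $x\in\R^J$ of diffusion coefficients is observed through
\begin{equation}\label{eq:model}
\zeta_i=x^\top\bG_ix+e_i,\qquad i=1,\dots,I,
\end{equation}
where the $\bG_i$ are positive semidefinite second-moment matrices of the candidate features. They search for the support of $x$ by Quadratic Subspace Pursuit (QSP), a quadratic version of Subspace Pursuit~\cite{DM}.

Sparse recovery from quadratic measurements has been studied under several kinds of hypotheses. For random measurements, guarantees are known for thresholded gradient and related methods~\cite{CM,CNL,Cosse,WHH}, and for a subspace method~\cite{XDW}. For deterministic measurements, the results of~\cite{LO,OYDVS} use the coherence of a lifted dictionary in which every cross term is a separate atom. The greedy method of~\cite{EFS} needs rapidly decaying coefficients. More recently, Fan et al.~\cite{FYZW} proved support recovery for a local minimizer of a penalized loss, under a bilinear lower bound that excludes diagonal matrices. The closest viewpoint to ours is that of Moscoso et al.~\cite{MNPT}, who recover squared magnitudes by treating the cross terms as noise. Their guarantees concern cross-correlation data and have constants that depend on the dynamic range of the signal.

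To our knowledge, the only guarantee for QSP is~\cite[Theorem~4.5]{CH}. Under a signal strength assumption, it asserts that the initial index set contains the support. It also asserts that an iteration keeps the support, provided that the regression in that iteration is already close to $x$. The first assertion is false without a further hypothesis (Example~\ref{ex:counter}), and the proviso in the second is not derived from any property of the data. Whether QSP converges is left open in~\cite[Remark~4.6]{CH}.

In this work, we address all three points. On the theoretical side, we identify the missing parameter as the coherence $\nu$ of the diagonals of the $\bG_i$. Positive semidefiniteness then forces the cross terms to be small on most of the measurements that see a given feature. This gains a factor $\nu$ in the signal requirement, and explicit constructions show that no further gain is possible.

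On the algorithmic side, we keep the QSP loop and initialize it by an iteration based on trimmed means. Two ingredients are borrowed. Robust coordinate updates appear, with medians, in the sparse matching pursuit of Berinde, Indyk and Ru\v{z}i\'c~\cite{BIR}. Soft thresholding at the $(j+1)$-st largest entry was analyzed for linear measurements by Maleki~\cite{Maleki}, for coherence below $1/(4.1j)$. We reach $1/j$ by using nonnegativity, which is known to help in linear problems~\cite{BEZ}.

Our contributions are the following.
\begin{enumerate}
\item A support recovery theorem for QSP in the whole range $\nu<1/j$, with no condition on the iterates, an explicit noise tolerance, and an entrywise error bound (Theorem~\ref{thm:main}).
\item Lower bounds for all algorithms, which match this range exactly and match the signal requirement up to a factor depending only on $1-j\nu$ (Theorem~\ref{thm:lower}).
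\item Geometric convergence of the unmodified loop from any initial set (Theorem~\ref{thm:global}). In particular, the signal assumption of~\cite{CH} does imply recovery by the original algorithm once $j\nu$ is below an absolute constant (Corollary~\ref{cor:original}).
\item A guarantee of optimal order for diagonals that are merely linearly independent (Proposition~\ref{prop:sigma}).
\end{enumerate}

Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:ident} gives the counterexample and the lower bounds. Section~\ref{sec:alg} presents the initialization and the recovery theorems, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendices~\ref{app:main} and~\ref{app:global}.

\section{QSP Framework}\label{sec:framework}

\subsection{Formulation of the problem}

Let $\bG_1,\dots,\bG_I\in\R^{J\times J}$ be symmetric positive semidefinite, and let $1\leq j<J$. For $f,g\in\R^I$, write $\ip fg=I^{-1}\sum_if_ig_i$ and $\|f\|=\ip ff^{1/2}$. Vector norms with a subscript are the usual $\ell_p$ norms. Products, quotients and powers of vectors are entrywise. We write $c_E$ for the restriction of $c$ to an index set $E$, and $c_\pm\geq0$ for its positive and negative parts.

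Put $g_{uv}=(\bG_i^{u,v})_{i=1}^I$, and call $d_s=g_{ss}\geq0$ the \emph{profile} of feature $s$. The measurement map splits as
\[
\Phi(c):=(c^\top\bG_ic)_{i=1}^I=\sum_sc_s^2d_s+\Psi(c),\qquad \Psi(c):=\sum_{u\neq v}c_uc_vg_{uv}.
\]
We assume that no profile is zero and rescale the features so that
\begin{equation}\label{eq:normal}
\|d_s\|=1,\qquad s=1,\dots,J.
\end{equation}
In the notation of~\cite{CH}, this means $D_s=1$. Rescaling affects only the shrinking step of QSP. All comparisons with~\cite{CH} refer to the rescaled system.

The data are $\zeta=\Phi(x)+e$ with $\|e\|\leq\epsilon$, which holds in particular if $|e_i|\leq\epsilon$ for all $i$. The support $S=\supp x$ satisfies $1\leq|S|\leq j$. We set
\[
a=\min_{s\in S}|x_s|,\qquad \alpha=\frac{a}{\|x\|_2},\qquad N=\max\{\|x\|_1,ja\},\qquad R(c)=\|\Phi(c)-\zeta\|.
\]
Note that $N=\|x\|_1$ when $|S|=j$.

\subsection{Overview of QSP}

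A \emph{regression on $T$} is any minimizer of $R$ among vectors supported in $T$. One exists because $R$ is coercive modulo the common kernel of the $\bG_i$. Algorithm~\ref{alg:qsp} restates the loop of~\cite[Algorithm~2]{CH}. There, index $s$ is scored against a vector $f$ by $\min_t\|td_s-f\|^2=\|f\|^2-\ip{d_s}f^2$, so the best scores are the largest absolute correlations. The \emph{original initialization} takes the $j$ indices with the largest $|\ip{d_s}\zeta|$.

\begin{algorithm}[ht]
\caption{The QSP loop of Cui and He}\label{alg:qsp}
\KwIn{A set $\cI^0$ of $j$ indices and a regression $\widehat c^{\,0}$ on it.}
\For{$\ell=0,1,2,\dots$}{
\textbf{Expand.} Form $\widetilde\cI^{\ell+1}$ by adding to $\cI^\ell$ the $j$ indices $s\notin\cI^\ell$ with the largest $|\ip{d_s}{\Phi(\widehat c^{\,\ell})-\zeta}|$, or all remaining indices if there are fewer than $j$\;
\textbf{Shrink.} Compute a regression $\overline c^{\,\ell+1}$ on $\widetilde\cI^{\ell+1}$, and let $\cI^{\ell+1}$ index its $j$ entries of largest magnitude\;
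\textbf{Refit.} Compute a regression $\widehat c^{\,\ell+1}$ on $\cI^{\ell+1}$\;
\textbf{Test.} If $R(\widehat c^{\,\ell+1})\geq R(\widehat c^{\,\ell})$, return $\cI^\ell$ and $\widehat c^{\,\ell}$\;
}
\end{algorithm}

We stop also when the two residuals are equal, as the text of~\cite{CH} prescribes. The loop then always terminates, since there are finitely many index sets. Our results hold for every choice of minimizers and every way of breaking ties.

\subsection{Coherence of the feature system}

By positive semidefiniteness, $g_{uv}=r_{uv}\sqrt{d_ud_v}$ for some $r_{uv}\in[-1,1]^I$. We take $r_{uv}=0$ wherever $d_ud_v=0$. The parameters used in~\cite{CH} are
\[
M=\max_i\|\bG_i\|_{\mathrm{op}},\qquad \mu_\bG=\max_{u\neq v}\|r_{uv}\|^2 .
\]

\begin{definition}
The \emph{profile coherence} and the \emph{weighted cross-feature coherence} are
\[
\nu=\max_{u\neq v}\ip{d_u}{d_v},\qquad \rho=\max_s\max_{u\neq v}\|d_sr_{uv}\|.
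\]
We also write $\tau=\max_{u\neq v}\|g_{uv}\|$, $\bar r=\max_{u\neq v}\|r_{uv}\|_\infty$, and $\sigma=\min_{\|w\|_2=1}\|\sum_sw_sd_s\|$.
\end{definition}

Since $d_s\leq M$ and $\|g_{uv}\|^2=\ip{d_ur_{uv}}{d_vr_{uv}}$, we have
\begin{equation}\label{eq:compare}
\tau\leq\rho\leq\min\{\bar r,\,M\sqrt{\mu_\bG}\},\qquad \tau\leq\bar r\sqrt\nu,\qquad \bar r\leq1.
\end{equation}
Small coherence is compatible with $I\ll J$, as the following use of DeVore's construction~\cite{DeVore} shows.

\begin{example}
Let $p$ be a prime and $1\leq k<p$. Index the measurements by $\mathbb F_p^2$ and the features by the polynomials of degree at most $k$ over $\mathbb F_p$, so that $I=p^2$ and $J=p^{k+1}$. Let $d_s$ be $\sqrt p$ times the indicator of the graph of $s$. Two graphs share at most $k$ points. Hence every positive semidefinite system with these diagonals has $\nu\leq k/p$ and $\rho\leq\sqrt{k/p}$.
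\end{example}

\section{Identifiability Analysis}\label{sec:ident}

\subsection{The earlier guarantee and a counterexample}

Under~\eqref{eq:normal}, the signal strength assumption of~\cite[Theorem~4.5]{CH} reads
\begin{equation}\label{eq:old}
a^2>2|S|\,M\sqrt{\mu_\bG}\,\|x\|_2^2 .
\end{equation}
For small $\epsilon$, that theorem asserts that the original initialization contains $S$. It also asserts that $S\subseteq\cI^\ell$ implies $S\subseteq\cI^{\ell+1}$, provided that
\begin{equation}\label{eq:posteriori}
\|\overline c^{\,\ell+1}-x\|_2<a/2 .
\end{equation}

\begin{example}\label{ex:counter}
Let $j=2$, $x=(1,1,0)$, $e=0$, and
\[
\bG_1=\diag(3,1,1),\qquad \bG_2=\diag(1,3,1),\qquad \bG_3=\diag(1,1,1).
\]
Then $\mu_\bG=0$, so the assumptions of~\cite{CH} hold both before and after rescaling. The profiles are linearly independent, so $\zeta=(4,4,2)$ determines $S$. However, the initial scores $\min_t\sum_i(\bG_i^{s,s}t-\zeta_i)^2$ are $72/11$, $72/11$ and $8/3$. Thus $3\in\cI^0$ and $S\not\subseteq\cI^0$.
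\end{example}

The gap is in~\cite[Lemma~B.1]{CH}, where an estimate proved for pairs $u\neq v$ is also applied to pairs $u=v\neq s$. Those pairs contribute $x_u^2\ip{d_s}{d_u}$, which is controlled by $\nu$ and not by $\mu_\bG$. The example also shows that~\eqref{eq:posteriori} cannot be derived from the data, since the measurements do not depend on the signs of the coefficients. We therefore estimate magnitudes.

\subsection{Limits of identifiability}

Call a vector $x$ with $j$ nonzero entries \emph{confusable} if there is a vector $x'$ with the same sorted magnitudes, a different support, and $\|\Phi(x)-\Phi(x')\|\leq2\epsilon$. The data $\zeta=(\Phi(x)+\Phi(x'))/2$ are then admissible for both vectors, so every algorithm that returns $j$ indices fails on one of them.

\begin{theorem}\label{thm:lower}
The following hold for positive semidefinite systems satisfying~\eqref{eq:normal}.
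\begin{enumerate}
\item For every $j\geq1$, there is a system with $\nu=1/j$ and $\rho=\mu_\bG=0$ in which a vector with $j$ equal nonzero entries is confusable at $\epsilon=0$.
\item Let $j\geq3$, and let $x\in\R^{j+1}$ be any vector with $j$ nonzero entries and $\|x\|_\infty\leq\|x\|_1/2$. Let $0<\nu_0\leq1/j$ and $0\leq\rho_0\leq1$. If
\[
a^2\leq\tfrac16\,\nu_0\rho_0\|x\|_1^2+\epsilon,
\]
then $x$ is confusable in a system with $\nu=\nu_0$, $\rho\leq\bar r\leq\rho_0$ and $M\sqrt{\mu_\bG}\leq\sqrt2\rho_0$.
\item Let $j$ and $x$ be as in the first sentence of (2), and let $0<\sigma_0\leq1/2$ and $0\leq\tau_0\leq1/(2j)$. If $2\sigma_0a^2\leq\frac19\tau_0\|x\|_1^2+\epsilon$, then $x$ is confusable in a system with $\sigma\geq\sigma_0$ and $\tau\leq\tau_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\be_s$ denote the coordinate vectors.

\smallskip\noindent\textbf{Part (1).}
Take $J=2j$, $I=j^2$, and $\bG_{(u,v)}=\sqrt j\,(\be_u\be_u^\top+\be_{j+v}\be_{j+v}^\top)$ for $1\leq u,v\leq j$. The profiles have norm one, and their mutual inner products are $0$ or $1/j$. The indicators of $\{1,\dots,j\}$ and $\{j+1,\dots,2j\}$ give the same measurements.

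\smallskip\noindent\textbf{Part (2).}
After reordering the features and changing their signs, $x=(b,a,0)$ with $b\in(0,\infty)^{j-1}$. Choosing each sign opposite to the current partial sum gives $y\in\{\pm1\}^{j-1}$ with $|y^\top b|\leq\|b\|_\infty$. Since $\|b\|_1\geq\frac23\|x\|_1$,
\[
B:=\|b\|_1^2-(y^\top b)^2\geq\left(\tfrac49-\tfrac14\right)\|x\|_1^2\geq\tfrac16\|x\|_1^2 .
\]
Hence there is $r\in[0,\rho_0]$ with $0\leq a^2-\nu_0rB\leq\epsilon$. For a sign vector $z$, put $C_z=\nu_0((1-r)\mathrm{Id}+rzz^\top)$. Take $I=j+1$ and
\[
\bG_u=\sqrt{I(1-2\nu_0^2)}\,\be_u\be_u^\top\ \ (u<j),\qquad
\bG_j=\sqrt I\diag(C_y,1,0),\qquad
\bG_{j+1}=\sqrt I\diag(C_{\mathbf 1},0,1).
\]
These matrices are positive semidefinite and satisfy~\eqref{eq:normal}. Distinct profiles have inner product $0$, $\nu_0$ or $2\nu_0^2$, so $\nu=\nu_0$. Moreover, $\bar r=r$, $\mu_\bG=2r^2/I$, and $M=\sqrt I$ because $\|C_z\|_{\mathrm{op}}\leq\nu_0(j-1)<1$. For $x'=(yb,0,a)$,
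\[
\Phi(x)-\Phi(x')=\sqrt I\,(a^2-\nu_0rB)\,(0,\dots,0,1,-1),
\]
which has norm at most $\sqrt2\epsilon$.

\smallskip\noindent\textbf{Part (3).}
Put $t=2\sigma_0$, $\nu_0=1/(2j)$ and $\rho_0=\sqrt2j\tau_0$. Since $\nu_0\rho_0/6\geq\tau_0/9$, there is $r\in[0,\rho_0]$ with $0\leq ta^2-\nu_0rB\leq\epsilon$. Use the matrices above with $I=j+2$, replace the scalar block $1$ in $\bG_j$ and $\bG_{j+1}$ by $t$, and add
\[
\bG_{j+2}=\sqrt{I(1-t^2)}\,(\be_j\be_j^\top+\be_{j+1}\be_{j+1}^\top).
\]
Then~\eqref{eq:normal} holds, $\|\Phi(x)-\Phi(x')\|\leq\sqrt2\epsilon$, and $\tau=\sqrt2\nu_0r\leq\tau_0$. For $t=1$, Gershgorin's theorem gives $\sigma^2\geq1-j\nu_0=1/2$. For general $t$, discarding the last measurement leaves those same profiles, with two of them multiplied by $t$. Hence $\sigma\geq t/\sqrt2\geq\sigma_0$.
\end{proof}

\section{Proposed Algorithm and Recovery Guarantees}\label{sec:alg}

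\subsection{Trimmed initialization}

By~\eqref{eq:normal}, each feature defines a probability measure $\bbP_s(\{i\})=(\bG_i^{s,s})^2/I$ on the measurement indices. Its expectation satisfies $\E_s[f/d_s]=\ip{d_s}f$. Thus the original score is the mean of $\zeta/d_s$, and a few measurements with large cross terms can distort it. We use instead the trimmed mean
\[
T_s[V]=\frac1{1-2\theta}\int_\theta^{1-\theta}F_V^{-1}(t)\,dt,
\]
where $F_V^{-1}$ is the quantile function of $V$ under $\bbP_s$. These measures are only weights, and all our results are deterministic.

\begin{algorithm}[ht]
\caption{Trimmed initialization}\label{alg:trim}
\KwIn{Profiles $d_s$, data $\zeta$, sparsity level $j$, margin $\kappa\in(0,1]$, integer $n_0$.}
Set $\theta=\kappa/4$ and $w^0=0$\;
\For{$n=0,\dots,n_0$}{
Compute $v_s^n=w_s^n+T_s\big[(\zeta-\sum_uw_u^nd_u)/d_s\big]$ for $s=1,\dots,J$\;
Set $w^{n+1}=(v^n-t_n)_+$, where $t_n$ is the $(j+1)$-st largest entry of $v^n$\;
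}
\KwOut{The set $\cI^0$ of indices of the $j$ largest entries of $v^{n_0}$.}
\end{algorithm}

Each pass of Algorithm~\ref{alg:trim} amounts to sorting $J$ lists of length $I$.

\subsection{Stability of support recovery}

\begin{assumption}[Incoherent profiles]\label{ass:A}
There is $\kappa\in(0,1]$ such that $j\nu\leq1-\kappa$.
\end{assumption}

\begin{assumption}[Signal strength]\label{ass:B}
With $\delta:=\sqrt{\nu\rho N^2+\epsilon}$, we have $a\geq2000\,\kappa^{-2}\delta$.
\end{assumption}

\begin{theorem}[Optimal support recovery]\label{thm:main}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, the following hold.
\begin{enumerate}
\item If $n_0\geq\frac2\kappa\log(8/\alpha^2)$, then Algorithm~\ref{alg:trim} returns a set $\cI^0\supseteq S$.
\item For any initialization and any $\ell\geq0$, if $S\subseteq\cI^\ell$, then $S\subseteq\cI^{\ell+1}$.
\item If $S\subseteq\cI^\ell$, then $\displaystyle\max_s\big||\widehat c^{\,\ell}_s|-|x_s|\big|\leq165\,\kappa^{-3/2}\delta$.
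\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. When $|S|=j$, part (1) recovers $S$ exactly without solving a nonconvex problem. In that case, and for fixed $\kappa$, Assumption~\ref{ass:B} reads
\[
a^2\geq C\big(\nu\rho\|x\|_1^2+\epsilon\big).
\]
It compares with~\eqref{eq:old} as follows.
\begin{enumerate}
\item[(i)] There is an additional factor $\nu<1/j$.
\item[(ii)] The quantity $M\sqrt{\mu_\bG}$ is replaced by $\rho\leq\min\{1,M\sqrt{\mu_\bG}\}$. Strongly correlated features, and even rank-one matrices $\bG_i$, are therefore allowed.
\item[(iii)] The quantity $j\|x\|_2^2$ is replaced by $\|x\|_1^2$, which can be smaller by a further factor of order $j$.
\end{enumerate}
Condition~\eqref{eq:posteriori} is no longer needed. By Theorem~\ref{thm:lower}(1), Assumption~\ref{ass:A} cannot be extended to $\kappa=0$. By Theorem~\ref{thm:lower}(2), Assumption~\ref{ass:B} is optimal up to the value of $C$, for every magnitude pattern in which no entry carries more than half of $\|x\|_1$. We have not optimized the numerical constants, so the gains over~\eqref{eq:old} are gains in order.

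\subsection{Global convergence of QSP}

The loop can also repair a wrong initial set. We measure its progress by
\[
m(T):=\|x^2_{S\setminus T}\|_2=\Big(\sum_{s\in S\setminus T}x_s^4\Big)^{1/2}.
\]

\begin{theorem}[Global convergence]\label{thm:global}
There is an absolute constant $\gamma\in(0,1/8000]$ with the following property. Suppose that
\begin{equation}\label{eq:global}
j\nu\leq\gamma,\qquad \delta\leq\gamma a,\qquad \sqrt j\,\tau\|x\|_1\leq a,
\end{equation}
and start Algorithm~\ref{alg:qsp} from any set of $j$ indices. As long as $S\not\subseteq\cI^\ell$, the loop does not stop, and
\[
m(\cI^{\ell+1})\leq\tfrac1{16}\,m(\cI^\ell).
\]
Moreover, $S\subseteq\cI^\ell$ for some $\ell\leq\min\{|S|,\,1+\log_4(1/\alpha)\}$. From then on, parts (2) and (3) of Theorem~\ref{thm:main} apply with $\kappa=1/2$.
\end{theorem}

\begin{corollary}\label{cor:original}
There is an absolute constant $\gamma'>0$ with the following property. Suppose that $|S|=j$, $j\nu\leq\gamma'$ and $\epsilon\leq\gamma'a^2$. Suppose also that either
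\begin{enumerate}
\item[(a)] the assumption~\eqref{eq:old} of~\cite{CH} holds, or
\item[(b)] $j\nu\bar r\leq\gamma'\alpha^2$.
\end{enumerate}
Then QSP with the original initialization returns exactly $S$, after at most $1+\min\{j,\,1+\log_4(1/\alpha)\}$ passes through the loop.
\end{corollary}

Both results are proved in Appendix~\ref{app:global}. Condition (b) is optimal in order. Indeed, if the $j-1$ largest magnitudes are equal, then $\|x\|_1^2\geq(j-1)\|x\|_2^2$, and Theorem~\ref{thm:lower}(2) applies whenever $\alpha^2\leq(j-1)\nu_0\rho_0/6$.

\subsection{Strongly correlated profiles}

Profiles that vary slowly in time will often violate Assumption~\ref{ass:A}. If they are linearly independent, recovery is still possible.

\begin{proposition}\label{prop:sigma}
Suppose that $\sigma>0$ and $\sigma a^2\geq16(\tau N^2+\epsilon)$. Let $w$ minimize $\|\sum_sw_sd_s-\zeta\|$, and let $\cI^0$ index its $j$ largest entries. Then $S\subseteq\cI^\ell$ for every $\ell\geq0$.
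\end{proposition}

\begin{proof}
We have $\|\Psi(y)\|\leq\tau\|y\|_1^2$ for every $y$. Hence $\|w-x^2\|_2\leq(\tau N^2+\epsilon)/\sigma\leq a^2/16$, and $S\subseteq\cI^0$.

Suppose that $S\subseteq\cI^\ell$, and put $c=\overline c^{\,\ell+1}$ and $h=c^2-x^2$. Then $R(c)\leq R(x)\leq\epsilon$, and $h$ is $2j$-sparse. From $|c_s|\leq|x_s|+|h_s|^{1/2}$ we obtain $\|c\|_1^2\leq2N^2+4j\|h\|_1\leq2N^2+6j^2\|h\|_2$. Therefore
\[
\sigma\|h\|_2\leq2\epsilon+\|\Psi(c)\|+\|\Psi(x)\|\leq2\epsilon+3\tau N^2+6j^2\tau\|h\|_2 .
\]
Since $j^2\tau\leq\tau N^2/a^2\leq\sigma/16$, this gives $\|h\|_2\leq0.3a^2$. Thus $c_s^2\geq0.7a^2$ on $S$ and $c_s^2\leq0.3a^2$ off $S$, so $S\subseteq\cI^{\ell+1}$.
\end{proof}

The order of this condition is optimal by Theorem~\ref{thm:lower}(3).

\section{Conclusion}\label{sec:conclusion}

Support recovery from positive semidefinite quadratic measurements is governed by the coherence of the profiles. It can be guaranteed exactly in the range $\nu<1/j$, where the optimal signal requirement has order $\nu\rho\|x\|_1^2+\epsilon$. QSP with the trimmed initialization attains both limits, and the unmodified loop converges globally under~\eqref{eq:global}.

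Some questions remain. We have not determined the best dependence on $1-j\nu$, or whether the last condition in~\eqref{eq:global} is necessary. As in~\cite{CH}, our analysis of the loop assumes exact regressions. Finally, we have not computed $\nu$, $\rho$ or $\sigma$ for particular SPDE dictionaries, and it would be useful to design observations that make them favorable.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminary lemmas}

Throughout this subsection, $0<\theta\leq1/4$ and $K=3/\theta\geq12$. Quotients by $d_s$ are taken on $\{d_s>0\}$, which has full $\bbP_s$-measure.

\begin{lemma}[Cross terms]\label{lem:cross}
For every $y\in\R^J$ and every $s$, with $\bbP_s$-probability at least $1-\theta$,
\[
\frac{|\Psi(y)|}{d_s}\leq2K\sqrt\nu\,\rho\,|y_s|\,\|y\|_1+K^{3/2}\nu\rho\,\|y\|_1^2 .
\]
\end{lemma}

\begin{proof}
Define
\[
X=\sum_{u\neq s}|y_u|\frac{d_u}{d_s},\qquad Y=\sum_{u\neq s}|y_u|r_{su}^2,\qquad Z=\sum_{u\neq v}|y_uy_v|r_{uv}^2 .
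\]
Then $\E_sX\leq\nu\|y\|_1$, $\E_sY\leq\rho^2\|y\|_1$ and $\E_sZ\leq\rho^2\|y\|_1^2$. Separating the pairs that contain $s$ and applying the Cauchy--Schwarz inequality to each sum gives
\[
\frac{|\Psi(y)|}{d_s}\leq2|y_s|\sum_{u\neq s}|y_ur_{su}|\sqrt{\frac{d_u}{d_s}}
+\sum_{\substack{u\neq v\\u,v\neq s}}|y_uy_vr_{uv}|\frac{\sqrt{d_ud_v}}{d_s}
\leq2|y_s|\sqrt{XY}+X\sqrt Z .
\]
By Markov's inequality, with probability at least $1-3/K$, none of $X,Y,Z$ exceeds $K$ times the stated bound on its mean.
\end{proof}

\begin{lemma}[Trimmed means]\label{lem:trim}
If $\bbP_s(|V-Y|>b)\leq\theta$, then
\[
-b-\frac{\E_sY_-}{1-2\theta}\leq T_s[V]\leq b+\frac{\E_sY_+}{1-2\theta}.
\]
\end{lemma}

\begin{proof}
For every real $y$, we have $\bbP_s(V\leq y+b)\geq\bbP_s(Y\leq y)-\theta$. Hence $F_V^{-1}(t)\leq F_Y^{-1}(t+\theta)+b$ for $0<t<1-\theta$. Integrate over $(\theta,1-\theta)$ and use $\int_{2\theta}^1F_Y^{-1}\leq\E_sY_+$. The lower bound follows from $T_s[-V]=-T_s[V]$.
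\end{proof}

\begin{lemma}[Thresholding]\label{lem:shrink}
Let $y\geq0$ be $j$-sparse, and suppose that every entry of $v-y$ lies in $[A,B]$. If $t$ is the $(j+1)$-st largest entry of $v$, then $\|(v-t)_+-y\|_1\leq j(B-A)$.
\end{lemma}

\begin{proof}
All entries of $v$ are at least $A$, and at most $j$ of them exceed $B$. Thus $t\in[A,B]$. Put $w=(v-t)_+$, which is $j$-sparse. If $w_s>y_s$, then $s\in\supp w$ and $w_s-y_s\leq B-t$. If $w_s<y_s$, then $s\in\supp y$ and $y_s-w_s\leq t-A$. The total error is at most $j(B-t)+j(t-A)$.
\end{proof}

The next lemma compares $x$ with an arbitrary sparse vector, on whose size nothing is assumed.

\begin{lemma}[Comparison of magnitudes]\label{lem:compare}
Let $k\geq1$ be an integer, and suppose that
\[
q:=\frac{k\nu}{1-2\theta}<1,\qquad \xi:=K\sqrt{\nu\rho}\,\max\Big\{\frac{\|x\|_1}a,\,k\Big\}\leq\frac{1-q}{64}.
\]
Let $c\in\R^J$ be such that $U=S\cup\supp c$ has at most $2k$ elements. Put
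\[
h=c^2-x^2,\qquad p=\Phi(c)-\Phi(x),\qquad \Theta=\frac{\|p\|}{(1-q)\sqrt k},\qquad W=\xi^2(6a^2+80\Theta).
\]
Then for every $s$ there is a set $\Gamma_s$ with $\bbP_s(\Gamma_s)\geq1-2\theta$ such that $z_s:=\E_s[p/d_s\mid\Gamma_s]$ satisfies
\begin{equation}\label{eq:entry}
|z_s-h_s|\leq2\sqrt W\,(|c_s|+|x_s|)+\frac{5W}{1-q}+20q\Theta .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1. A perturbed linear system.}
Let $\Gamma_s$ be the set on which the bound of Lemma~\ref{lem:cross} holds for both $c$ and $x$. Put $L=\|c\|_1^2+\|x\|_1^2$. Averaging $p/d_s$ over $\Gamma_s$ gives
\begin{equation}\label{eq:system}
\Big|z_s-h_s-\sum_{u\neq s}\nu_{su}h_u\Big|\leq b_s:=2K\sqrt\nu\rho\,\big(|c_s|\|c\|_1+|x_s|\|x\|_1\big)+K^{3/2}\nu\rho L,
\end{equation}
where $\nu_{su}=\E_s[d_u/d_s\mid\Gamma_s]\in[0,q/k]$.

\smallskip\noindent\textbf{Step 2. Inversion using nonnegativity.}
Let $U_\pm=\{s:\pm h_s>0\}\subseteq U$, and put
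\[
H_\pm=\|h_\pm\|_1,\qquad f_\pm=\sum_{s\in U_\pm}(|z_s|+b_s),\qquad q_\pm=q|U_\pm|/k .
\]
Since $\nu_{su}\geq0$, summing~\eqref{eq:system} over $U_+$ and over $U_-$ gives
\[
H_+\leq f_++q_+H_-,\qquad H_-\leq f_-+q_-H_+ .
\]
We have $q_++q_-\leq2q$, and hence $q_+q_-\leq q^2$. Substituting each inequality into the other and adding yields $(1-q^2)\|h\|_1\leq(1+2q)(f_++f_-)$. Therefore
\begin{equation}\label{eq:H}
\|h\|_1\leq\frac2{1-q}\sum_{s\in U}(|z_s|+b_s).
\end{equation}

\smallskip\noindent\textbf{Step 3. The size of $c$.}
We have $|z_s|\leq2\ip{d_s}{|p|}$ and $\|\sum_{s\in U}d_s\|^2\leq2k+4k^2\nu\leq6k$. Thus $\sum_{s\in U}|z_s|\leq5\sqrt k\|p\|$. Also,
\[
\sum_{s\in U}b_s\leq\chi L,\qquad \chi:=2K\sqrt\nu\rho+2kK^{3/2}\nu\rho .
\]
Using $\rho\leq1$, $k\nu\leq1$ and $2K+2K^{3/2}\leq K^2$, we find
\begin{equation}\label{eq:chi}
k\chi\leq2\xi+2\xi^2\leq\frac{1-q}{16},\qquad \nu\chi\|x\|_1^2\leq K^2\nu\rho\|x\|_1^2\leq\xi^2a^2 .
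\end{equation}
Since $\|c\|_1\leq\|x\|_1+\sum_{s\in U}|h_s|^{1/2}$, we have $L\leq3\|x\|_1^2+4k\|h\|_1$. Insert these bounds in~\eqref{eq:H}. The coefficient of $\|h\|_1$ on the right is $8k\chi/(1-q)\leq1/2$, so
\begin{equation}\label{eq:HL}
\|h\|_1\leq20k\Theta+\frac{12\chi\|x\|_1^2}{1-q},\qquad L\leq6\|x\|_1^2+80k^2\Theta .
\end{equation}

\smallskip\noindent\textbf{Step 4. The entrywise bound.}
By~\eqref{eq:HL}, $K^2\nu\rho L\leq W$. Hence $b_s\leq2\sqrt W(|c_s|+|x_s|)+W$. Since $q/k\leq2\nu$, \eqref{eq:chi} and~\eqref{eq:HL} also give
\[
\frac qk\|h\|_1\leq20q\Theta+\frac{24\xi^2a^2}{1-q}\leq20q\Theta+\frac{4W}{1-q}.
\]
These two estimates and~\eqref{eq:system} prove~\eqref{eq:entry}.
\end{proof}

\subsection{Proof of support recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=\kappa/4$ and $K=12/\kappa$. Then
\[
q=\frac{j\nu}{1-2\theta}\leq\frac{1-\kappa}{1-\kappa/2}\leq1-\frac\kappa2 .
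\]

\noindent\textbf{Part (1).}
Put $\Lambda=\nu\rho\|x\|_1^2$ and $\beta=2K\sqrt\nu\rho\|x\|_1$. By Assumption~\ref{ass:B}, $\beta\leq2K\delta\leq a/2$. With $h^n=x^2-w^n$,
\[
v_s^n-x_s^2=T_s\Big[Y_s+\frac{\Psi(x)}{d_s}\Big],\qquad Y_s=\frac{\sum_{u\neq s}h_u^nd_u+e}{d_s}.
\]
The profiles are nonnegative, so $\E_s(Y_s)_\pm\leq\nu\|h^n_\pm\|_1+\epsilon$. Lemmas~\ref{lem:cross} and~\ref{lem:trim} give
\[
A_n-\beta|x_s|\leq v_s^n-x_s^2\leq B_n+\beta|x_s|,
\]
where
\[
A_n=-\frac{\nu\|h_-^n\|_1+\epsilon}{1-2\theta}-K^{3/2}\Lambda,\qquad
B_n=\frac{\nu\|h_+^n\|_1+\epsilon}{1-2\theta}+K^{3/2}\Lambda .
\]
Thus there is a vector $y^n$ with $|y_s^n-x_s^2|\leq\beta|x_s|$ and $v_s^n-y_s^n\in[A_n,B_n]$ for every $s$. It vanishes off $S$ and is at least $a^2/2$ on $S$.

Let $\omega_n=B_n-A_n$. Lemma~\ref{lem:shrink} gives $\|h^{n+1}\|_1\leq j\omega_n+\beta\|x\|_1$. Since $\nu\beta\|x\|_1\leq2K\Lambda$ and $\Lambda+\epsilon\leq\delta^2$,
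\[
\omega_{n+1}\leq q\omega_n+4K\Lambda+4\epsilon+2K^{3/2}\Lambda\leq q\omega_n+4K^{3/2}\delta^2 .
\]
Also, $\omega_0\leq2\nu\|x\|_2^2+4K^{3/2}\delta^2$. Therefore
\[
\omega_n\leq2e^{-\kappa n/2}\|x\|_2^2+8K^{3/2}\delta^2/\kappa .
\]
For $n=n_0$, the first term is at most $a^2/4$. The second is less than $a^2/4$ by Assumption~\ref{ass:B}. Hence, for $s\in S$ and $t\notin S$,
\[
v_s^{n_0}\geq a^2/2+A_{n_0}>B_{n_0}\geq v_t^{n_0},
\]
and $S\subseteq\cI^0$.

\smallskip\noindent\textbf{Parts (2) and (3).}
Let $c$ be a regression on any set $T\supseteq S$ with $|T|\leq2j$. Then $R(c)\leq R(x)\leq\epsilon$, so $p=\Phi(c)-\Phi(x)$ satisfies $\|p\|\leq2\delta^2$. Lemma~\ref{lem:compare} applies with $k=j$, because
\[
\xi\leq K\delta/a\leq0.006\,\kappa\leq(1-q)/64 .
\]
In its notation,
\[
|z_s|\leq2\|p\|\leq4\delta^2,\qquad \Theta\leq\frac{4\delta^2}\kappa\leq\frac{a^2}{80},\qquad W\leq7\xi^2a^2\leq\frac{1008\,\delta^2}{\kappa^2}.
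\]
So~\eqref{eq:entry} gives
\[
\big||c_s|-|x_s|\big|\,(|c_s|+|x_s|)\leq2\sqrt W(|c_s|+|x_s|)+F,\qquad F:=10164\,\kappa^{-3}\delta^2 .
\]
Considering separately the cases $|c_s|+|x_s|\leq\sqrt F$ and $|c_s|+|x_s|>\sqrt F$, we obtain
\[
\big||c_s|-|x_s|\big|\leq2\sqrt W+\sqrt F\leq165\,\kappa^{-3/2}\delta<a/2 .
\]
Taking $T=\cI^\ell$ proves (3). Taking $T=\widetilde\cI^{\ell+1}$ shows that $|\overline c_s^{\,\ell+1}|>a/2$ on $S$ and $|\overline c_s^{\,\ell+1}|<a/2$ off $S$, which proves (2).
\end{proof}

\section{Proofs of Theorem~\ref{thm:global} and Corollary~\ref{cor:original}}\label{app:global}

\subsection{A preliminary lemma}

Fix $\eta=10^{-4}$. We use the following consequence of Gershgorin's theorem. If the vectors $(f_s)_{s\in E}$ satisfy $\|f_s\|^2\leq b$ and $|\ip{f_s}{f_t}|\leq\nu$ for $s\neq t$, then
\begin{equation}\label{eq:bessel}
\sum_{s\in E}\ip{f_s}g^2\leq(b+|E|\nu)\|g\|^2,\qquad \Big\|\sum_{s\in E}w_sf_s\Big\|^2\leq(b+|E|\nu)\|w\|_2^2 .
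\end{equation}

\begin{lemma}[Accuracy of the scores]\label{lem:scores}
Suppose that $j\nu\leq\gamma$ and $\delta\leq\gamma a$ for a sufficiently small absolute constant $\gamma$. Then, for every $2j$-sparse $c$ and every $E$ with $1\leq|E|\leq j$,
\[
\Big\|\big(\ip{d_s}{\Phi(c)-\zeta}-c_s^2+x_s^2\big)_{s\in E}\Big\|_2
\leq\eta\Big(\|c_E^2\|_2+\|x_E^2\|_2+\sqrt{|E|}\,a^2+R(c)\Big).
\]
\end{lemma}

\begin{proof}
Fix $\theta=\eta^2/16$ and $k=2j$, and let $C$ denote absolute constants that do not depend on $\gamma$. We have $q\leq4\gamma$ and $\xi\leq2K\gamma$, so for small $\gamma$ Lemma~\ref{lem:compare} applies with $q\leq1/2$. Put $P=a^2+R(c)/\sqrt j$. Since $\|p\|\leq R(c)+\gamma^2a^2$, we have $\Theta\leq2P$ and $W\leq C\gamma^2P$. Using $2\sqrt W|t|\leq\theta t^2+W/\theta$ in~\eqref{eq:entry} gives
\[
|z_s-h_s|\leq\theta(c_s^2+x_s^2)+C\gamma P .
\]
Let $f_s$ equal $d_s$ outside $\Gamma_s$ and zero on $\Gamma_s$. Then
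\[
\ip{d_s}{\Phi(c)-\zeta}=\bbP_s(\Gamma_s)z_s+\ip{f_s}p-\ip{d_s}e,
\]
and hence
\[
\big|\ip{d_s}{\Phi(c)-\zeta}-h_s\big|\leq3\theta(c_s^2+x_s^2)+C\gamma P+|\ip{f_s}p| .
\]
We have $\|f_s\|^2\leq2\theta$, and $0\leq f_s\leq d_s$ gives $0\leq\ip{f_s}{f_t}\leq\nu$ for $s\neq t$. If $\gamma\leq2\theta$, then~\eqref{eq:bessel} bounds the $\ell_2(E)$ norm of the last term by
\[
\sqrt{4\theta}\,\|p\|\leq\tfrac\eta2\big(R(c)+\gamma^2a^2\big).
\]
Finally, $\sqrt{|E|}\,P\leq\sqrt{|E|}\,a^2+R(c)$. The claim follows once $C\gamma\leq\eta/2$.
\end{proof}

\subsection{Proof of convergence}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Take $\gamma\leq\eta$ small enough for Lemma~\ref{lem:scores}. Then $\epsilon\leq\eta a^2$, and Assumptions~\ref{ass:A} and~\ref{ass:B} hold with $\kappa=1/2$. Write
\[
Z_E(c)=\big\|(\ip{d_s}{\Phi(c)-\zeta})_{s\in E}\big\|_2 .
\]
By~\eqref{eq:bessel}, $Z_E(c)\leq(1+\eta)R(c)$ for $|E|\leq j$.

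Let $E\subseteq S$ be nonempty, and let $F$ be disjoint from $S$ with $|F|=|E|$. Since $\sqrt{|E|}\,a^2\leq\|x_E^2\|_2$, Lemma~\ref{lem:scores} gives, for every $2j$-sparse $c$,
\begin{align}
(1-2\eta)\|x_E^2\|_2&\leq Z_E(c)+(1+\eta)\|c_E^2\|_2+\eta R(c),\label{eq:true}\\
\big|Z_F(c)-\|c_F^2\|_2\big|&\leq\eta\big(\|c_F^2\|_2+\|x_E^2\|_2+R(c)\big).\label{eq:false}
\end{align}

\smallskip\noindent\textbf{Step 1. The residual is comparable to $m$.}
For $|T|\leq2j$, let $\cR(T)$ be the residual of a regression on $T$, and put $E=S\setminus T$. If $E$ is empty, then $\cR(T)\leq\epsilon$. Otherwise, \eqref{eq:true} gives $(1-2\eta)m(T)\leq(1+2\eta)\cR(T)$. For an upper bound, compare with $x_T$ and use~\eqref{eq:bessel}:
\[
\cR(T)\leq\|\Phi(x)-\Phi(x_T)\|+\epsilon\leq(1+\eta)m(T)+2\tau\|x\|_1\|x_E\|_1+\epsilon .
\]
Since $\|x_E\|_1\leq\|x_E^2\|_1/a\leq\sqrt j\,m(T)/a$, the middle term is at most $2m(T)$ by~\eqref{eq:global}. A nonzero $m(T)$ is at least $a^2$. We conclude that
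\begin{equation}\label{eq:res}
\tfrac12m(T)\leq\cR(T)\leq4m(T)\ \text{ if }m(T)>0,\qquad \cR(T)\leq\eta a^2\ \text{ if }m(T)=0 .
\end{equation}

Now suppose that $m:=m(\cI^\ell)>0$, and put $\widetilde m=m(\widetilde\cI^{\ell+1})$ and $m'=m(\cI^{\ell+1})$.

\smallskip\noindent\textbf{Step 2. Expansion gives $\widetilde m\leq12\eta m$.}
We may assume that $E=S\setminus\widetilde\cI^{\ell+1}$ is nonempty. Then exactly $j$ indices were added, and at most $j-|E|$ of them lie in $S$. Choose a set $F$ of $|E|$ added indices outside $S$. The vector $c=\widehat c^{\,\ell}$ vanishes on $E\cup F$, and the selection rule gives $Z_E(c)\leq Z_F(c)$. By~\eqref{eq:true} and~\eqref{eq:false},
\[
(1-3\eta)\widetilde m\leq2\eta R(c)\leq8\eta m .
\]

\smallskip\noindent\textbf{Step 3. Shrinking gives $m'\leq13\widetilde m$.}
We may assume that $E=S\setminus\cI^{\ell+1}$ is nonempty. Choose $F\subseteq\cI^{\ell+1}\setminus S$ with $|F|=|E|$, and let $c=\overline c^{\,\ell+1}$. The shrinking rule and~\eqref{eq:false} give
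\[
\|c_E^2\|_2\leq\|c_F^2\|_2\leq\frac{(1+2\eta)R(c)+\eta m'}{1-\eta}.
\]
Inserting this in~\eqref{eq:true} yields $m'\leq3R(c)$. By~\eqref{eq:res}, $R(c)\leq4\widetilde m+\eta a^2\leq4\widetilde m+\eta m'$. Hence $m'\leq13\widetilde m$.

\smallskip\noindent\textbf{Step 4. Descent and the number of iterations.}
Steps 2 and 3 give $m'\leq156\eta m\leq m/16$. By~\eqref{eq:res},
\[
\cR(\cI^{\ell+1})\leq m/4+\eta m<m/2\leq\cR(\cI^\ell),
\]
so the loop does not stop. Since $m(\cI^0)\leq\|x\|_2^2$ and nonzero values of $m$ are at least $a^2$, the value zero is reached at some $\ell\leq1+\log_4(1/\alpha)$.

For the bound $|S|$, we use a standard count of subset sums. Order the numbers $x_s^4$, $s\in S$, as $y_1\leq\dots\leq y_{|S|}$, and let $Y_r=y_1+\dots+y_r$, with $Y_0=0$. A nonzero subset sum $\Sigma$ satisfies $Y_{r-1}<\Sigma\leq Y_r$ for some $r$. The subset then contains an index that is at least $r$, so $\Sigma\geq y_r$ and $\Sigma\in(Y_r/2,Y_r]$. The values $m(\cI^\ell)^2$ are subset sums that decrease by a factor of at least $256$. Each of these $|S|$ intervals therefore contains at most one of them, so at most $|S|$ of them are nonzero.
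\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Take $\gamma'=\gamma^2/2$, and recall that $N^2=\|x\|_1^2\leq j\|x\|_2^2$.

\smallskip\noindent\textbf{Case (a).}
By~\eqref{eq:compare} and~\eqref{eq:old}, $\tau\|x\|_1^2\leq\rho\|x\|_1^2\leq a^2/2$. Hence $\delta^2\leq\nu a^2/2+\epsilon\leq\gamma^2a^2$. Since $\|x\|_1\geq ja$, we also have $\tau\|x\|_1\leq a/(2j)$. Thus~\eqref{eq:global} holds.

\smallskip\noindent\textbf{Case (b).}
Here $\nu\bar r\|x\|_1^2\leq\gamma'a^2$, so again $\delta\leq\gamma a$. If $\bar r\leq1/j$, then~\eqref{eq:compare} gives $j\tau^2\|x\|_1^2\leq\nu\bar r\|x\|_1^2\leq a^2$, and~\eqref{eq:global} holds.

If $\bar r>1/j$, then $\nu\|x\|_2^2\leq\gamma'a^2$. For distinct $s,u,v$,
\[
|\ip{d_s}{g_{su}}|\leq\bar r\sqrt\nu,\qquad |\ip{d_s}{g_{uv}}|\leq\bar r\,\ip{\sqrt{d_sd_u}}{\sqrt{d_sd_v}}\leq\bar r\nu .
\]
Consequently,
\[
|\ip{d_s}\zeta-x_s^2|\leq\nu\|x\|_2^2+2\bar r\sqrt\nu\,\|x\|_1|x_s|+\bar r\nu\|x\|_1^2+\epsilon\leq3\gamma'a^2+2\sqrt{\gamma'}\,a|x_s| .
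\]
So $|\ip{d_s}\zeta|$ exceeds $a^2/2$ on $S$ and is less than $a^2/2$ off $S$. The original initialization therefore gives $\cI^0=S$.

\smallskip
In every case, either directly or by Theorem~\ref{thm:global}, $\cI^\ell=S$ for some $\ell\leq\min\{j,1+\log_4(1/\alpha)\}$. By Theorem~\ref{thm:main}(2), $\cI^{\ell+1}=S$. The two residuals are equal, and the loop returns $S$.
\end{proof}

\end{document}
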